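\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}

\title{On the exactness of transaction coefficients for switched systems that contract in multiple norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance between two solutions of a switched system can be estimated from a bound on the matrix measure of each mode, taken in its own norm, and from the transaction coefficients between these norms. This paper asks whether, for given norms, time-invariant modes can produce all the growth that the estimate allows. For any finite family of norms on $\R^n$ and any measure bounds, smooth modes with possibly unbounded Jacobians are constructed for which the estimate is exact under every staircase signal. If the modes are visited cyclically and the estimate allows exponential growth, bounded Jacobians suffice to obtain solutions that do not converge to each other. The answer changes for convergence to a common equilibrium. For two modes contracting at the same rate, the classical dwell time is optimal for every pair of norms in the plane, but it is not optimal on an open dense set of pairs in each dimension $n\ge3$. For two such linear modes and two non-proportional weighted $L_p$-norms, it is optimal if and only if $p\in\{1,2,\infty\}$.
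\end{abstract}

\section{Introduction}

Observer design, entrainment and synchronization all require that the solutions of a system approach each other. Contraction theory proves this property, known as incremental stability, by bounding a matrix measure of the Jacobian \citep{LS,RBS}. Any norm may be used, and non-Euclidean norms are often the natural choice.

For switched systems, early results used one norm for all modes \citep[e.g.][]{BLR}. \citet{LB} gave each mode its own norm. In their estimate, a switch costs the logarithm of the transaction coefficient, which is the largest ratio of the new norm to the old one. The same accounting underlies the dwell-time theorems for a common equilibrium \citep{Mo,HM}.

The conservatism of such conditions has been studied by fixing the system and varying the certificate. Converse theorems were obtained for dwell times by \citet{Wi}, for constrained switching by \citet{PEDJ}, and for average dwell times by \citet{DT}. Certificates can also be optimized numerically \citep{HT}.

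These results do not say whether the transaction coefficients are the right price for \emph{given} norms. Each coefficient is attained only in certain directions. To incur the full price, a mode must turn the difference of two solutions from the worst direction for one switch to the worst direction for the next, without losing length. For quadratic norms a rotation does this. A general norm has no rotations, and the measure bound constrains the vector field everywhere. It is therefore not clear that a time-invariant mode can make the turn. We know of no earlier result on this question for general norms.

The aim of this paper is to answer it. For incremental stability on $\R^n$, the coefficients are exact for all norms and all staircase signals with finitely many modes (Theorem \ref{thm:exact}). The key idea is to steer the difference of solutions with a moving rank-one projection, while the position of the reference solution serves as a clock. For cyclic signals, convergence can be destroyed by modes with bounded Jacobians (Theorems \ref{thm:periodic} and \ref{thm:plane}). We then consider two modes with the same rate that share an equilibrium. The coefficients remain exact for convergence to that equilibrium in the plane, but they are generically too large in higher dimensions (Theorem \ref{thm:generic}). Finally, we determine the weighted $L_p$-norms in which two linear modes attain them (Theorem \ref{thm:linear}).

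\section{Preliminaries}

We consider the switched system
\begin{equation}\label{sys}
\dot x=f_{r(t)}(x),\qquad x\in\R^n,\quad n\ge2,
\end{equation}
with modes $f_1,\dots,f_K$. The signal is a staircase function: $r(t)=k_i$ for $t_{i-1}\le t<t_i$, where $0=t_0<t_1<\cdots$, $t_i\to\infty$ and $k_{i+1}\ne k_i$. The numbers $t_i-t_{i-1}$ are the dwell times. The solution starting from $x$ at time $0$ is denoted by $\phi_t(x)$.

Norms $|\cdot|_1,\dots,|\cdot|_K$ and real numbers $\alpha_1,\dots,\alpha_K$ are given. The Euclidean norm is written $\|\cdot\|$. The matrix measures and the \emph{transaction coefficients} are
\[
\mu_k(A)=\lim_{h\to0+}\frac{|I+hA|_k-1}{h},\qquad
\beta_{kl}=\max_{|x|_k=1}|x|_l .
\]
Recall that $\mu_k$ is sublinear, $\mu_k(A)\le|A|_k$ and $\mu_k(A+\lambda I)=\mu_k(A)+\lambda$. All modes are subject to the following hypothesis.
\begin{itemize}
\item[$\mathcal H_1$:] Each $f_k:\R^n\to\R^n$ is continuously differentiable, and $\mu_k(Df_k(x))\le\alpha_k$ for all $x$.
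\end{itemize}
Solutions then exist for all $t\ge0$. Coppel's inequality on each interval gives the estimate of \citet{LB}:
\begin{equation}\label{est}
|\phi_t(x)-\phi_t(y)|_{r(t-)}\le e^{S(t)}|x-y|_{r(0)},\qquad
S(t)=\int_0^t\alpha_{r(s)}\,ds+\sum_{0<t_i<t}\log\beta_{k_ik_{i+1}} .
\end{equation}

\begin{definition}
System \eqref{sys} is incrementally asymptotically stable ($\delta$AS) if there is a function $b$ of class $\mathcal{KL}$ with $\|\phi_t(x)-\phi_t(y)\|\le b(\|x-y\|,t)$ for all $x,y\in\R^n$ and $t\ge0$. It is $\delta$EAS if, in addition, $b(\rho,t)$ decays exponentially in $t$ for each $\rho$.
\end{definition}

Some results concern cyclic switching.
\begin{itemize}
\item[$\mathcal H_2$:] The signal visits the modes $1,\dots,K$ in turn, $K\ge2$, and always stays in mode $k$ for time $\Delta_k$.
\end{itemize}
In this case indices are read modulo $K$, and the increment of $S$ over one period is
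\[
\Gamma=\sum_{k=1}^K\bigl(\alpha_k\Delta_k+\log\beta_{k,k+1}\bigr).
\]

\section{Moving projections and exactness of the contraction estimate}

Let $\mathcal P_k$ be the set of pairs $(u,j)$ such that $|u|_k=j^\top u=1$ and $|j^\top x|\le|x|_k$ for all $x$. For such a pair, $uj^\top$ is a projection of norm one in $|\cdot|_k$.

\begin{lemma}\label{lem:pairs}
(i) Any two elements of $\mathcal P_k$ are joined by a Lipschitz path in $\mathcal P_k$. Along any such path, $j^\top\dot u=u^\top\dot{\jmath}=0$ almost everywhere.
(ii) There is a pair $(u,j)\in\mathcal P_k$ such that $(u/\beta_{kl},\,\beta_{kl}j)\in\mathcal P_l$.
\end{lemma}

\begin{proof}
(i) Take a Euclidean sphere that strictly encloses the unit ball of $|\cdot|_k$. For $y$ on this sphere, let $u$ be the Euclidean projection of $y$ onto the ball, and put $j=(y-u)/((y-u)^\top u)$. This defines a Lipschitz map from the sphere onto $\mathcal P_k$, which gives the paths. Along a path, the functions $s\mapsto j(t)^\top u(s)$ and $s\mapsto j(s)^\top u(t)$ are maximal at $s=t$. Their derivatives therefore vanish there.

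(ii) Choose $u$ with $|u|_k=1$ and $|u|_l=\beta_{kl}$, and choose $j'$ with $(u/\beta_{kl},j')\in\mathcal P_l$. Then $j=j'/\beta_{kl}$ satisfies $j^\top u=1$ and $|j^\top x|\le|x|_l/\beta_{kl}\le|x|_k$.
\end{proof}

Fix a signal on $[0,T]$, with $T=t_L$. On each interval $[t_{i-1},t_i]$ take a Lipschitz path $(u_i,j_i)$ in $\mathcal P_{k_i}$, such that the endpoints meeting at each switch are related as in Lemma \ref{lem:pairs}(ii). The initial and final pairs are arbitrary. Put
\[
\Psi=e^{S(T)}\,u_L(T)\,j_1(0)^\top .
\]
The next proposition approximately realizes $\Psi$ as the derivative of the flow. Its first step is a normed-space version of adiabatic steering by projections \citep{Ka,AV}. Its last step is a perturbation in the manner of \citet{Fr}, arranged to preserve the measure bounds.

\begin{proposition}\label{prop:real}
For every $\eps>0$ and every sufficiently large $\Lambda$, there is a linear hyperplane $H$ with the following property. For each $d\in H\setminus\{0\}$ there are $C^\infty$ modes satisfying $\mathcal H_1$, equal to $-\Lambda x$ outside a compact subset of $\R^n\setminus\{0\}$, and a solution $\xi:[0,T]\to\R^n\setminus\{0\}$ of \eqref{sys}, such that
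\[
\xi(T)-\xi(0)=d,\qquad \|D\phi_T(\xi(0))-\Psi\|<\eps .
\]
\end{proposition}

\begin{proof}
Below, $C$ denotes constants that do not depend on $\Lambda$.

\emph{Step 1: a linear system.} On the $i$th interval put $u=\lambda_iu_i$ and $j=j_i/\lambda_i$, where $\lambda_i=\prod_{l<i}\beta_{k_lk_{l+1}}$. Then $u$ and $j$ are Lipschitz on $[0,T]$, and $M=uj^\top$ has norm one in the active norm. Consider
\begin{equation}\label{ltv}
\dot z=\bigl[(\Lambda+\alpha_{r(t)})M(t)-\Lambda I\bigr]z .
\end{equation}
For large $\Lambda$, the measure of this matrix in the active norm is at most $\alpha_{r(t)}$. Hence $\|z(t)\|\le C\|z(0)\|$. Write $z=au+w$ with $a=j^\top z$. Lemma \ref{lem:pairs}(i) gives
\begin{equation}\label{aw}
\dot a=\alpha_{r(t)}a+w^\top\dot{\jmath},\qquad
\dot w=-\Lambda w-(w^\top\dot{\jmath})u-a\dot u .
\end{equation}
It follows that $\|w(t)\|\le C(e^{-\Lambda t}+\Lambda^{-1})\|z(0)\|$, and then that
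\[
a(T)=\exp\Bigl(\int_0^T\alpha_{r(t)}\,dt\Bigr)a(0)+O(\Lambda^{-1})\|z(0)\| .
\]
So the transition matrix of \eqref{ltv} over $[0,T]$ tends to $\Psi$ as $\Lambda\to\infty$.

Now take a nonzero solution with $a(T)=0$, and put $\kappa=|a|/\|w\|$. By \eqref{aw}, $\dot\kappa\ge\Lambda\kappa-C$ almost everywhere, as long as $\kappa\le1$. Integrating backwards from $\kappa(T)=0$ gives $\kappa\le C/\Lambda$ on $[0,T]$. Such solutions therefore satisfy
\begin{equation}\label{small}
(\Lambda+\alpha_{r(t)})\|M(t)z(t)\|\le C\|z(t)\| .
\end{equation}

\emph{Step 2: smoothing.} Fix a large $\Lambda$. On each interval separately, extend $M$ by constants and mollify it. The result $\tilde M$ is uniformly close to $M$ and has norm at most one in the active norm. Let $\theta:\R\to[0,1]$ be smooth, zero outside $[0,T]$ and near $t_0,\dots,t_L$, and equal to one on most of $[0,T]$. Put
\[
G=\theta\,(\Lambda+\alpha_{r})\tilde M,\qquad A=G-\Lambda I .
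\]
Then $A$ is smooth on $\R$, and $\mu_{r(t)}(A(t))\le\alpha_{r(t)}$ on $[0,T)$. It can be made arbitrarily close in $L^1[0,T]$ to the matrix in \eqref{ltv}. We choose it so that its transition matrix is within $\eps/2$ of $\Psi$. By \eqref{small}, we can also ensure that every solution of $\dot v=Av$ with $j(T)^\top v(T)=0$ satisfies $\|Gv\|\le C\|v\|$ on $\R$.

\emph{Step 3: a clock.} Take such a solution $v\ne0$. Its norm decays at rate at least $\Lambda-C$. Define
\[
\xi(t)=-\int_t^\infty v(s)\,ds,\qquad
h(t)=v(t)+\Lambda\xi(t)=-\int_t^\infty G(s)v(s)\,ds .
\]
For large $\Lambda$ we have $\|h\|\le C\|v\|/(\Lambda-C)\le\|v\|/3$. Therefore
\[
\frac{d}{dt}\|\xi\|=\frac{(h-v)^\top v}{\|h-v\|}\le-\frac{\|v\|}{2},
\]
and $\|\xi\|$ decreases from $\infty$ to $0$ on $\R$. In particular, the linear map $v(T)\mapsto\xi(T)-\xi(0)$ is injective on $\ker j(T)^\top$. Let $H$ be its range, and choose $v(T)$ to give the displacement $d$.

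For $x\ne0$, define $s(x)$ by $\|\xi(s(x))\|=\|x\|$. This function is smooth, and $\|Ds(x)\|\le2/\|v(s(x))\|$. Since $\dot h=Gv$, the derivative of $h(s(x))$ is bounded by $2C$. Also, $h(s(x))$ vanishes near the origin and is constant for $\|x\|\ge\|\xi(0)\|$. Put
\[
F(x)=-\Lambda x+h(s(x)),
\]
and cut off the constant term slowly in the region $\|x\|\ge2\|\xi(0)\|$. Then $\|DF+\Lambda I\|\le C$. For large $\Lambda$, this gives $\mu_k(DF)\le\alpha_k-1$ for every $k$. On $[0,T]$ we have $F(\xi)=v=\dot\xi$, and hence
\begin{equation}\label{compat}
DF(\xi)v=\dot v=Av .
\end{equation}

\emph{Step 4: the modes.} Let $\delta>0$. Let $\theta_k:\R\to[0,1-\delta]$ be smooth, with compact support in the interior of $\{t\in[0,T]:r(t)=k\}$. Put $B_k=\theta_k\,(A-DF(\xi))$, so that $B_kv=0$ by \eqref{compat}. Choose $\delta$ and the $\theta_k$ so that $DF(\xi)+B_{r}$ is close to $A$ in $L^1[0,T]$, with transition matrix within $\eps$ of $\Psi$.

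For $\zeta>0$, take a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\zeta,\infty)$, and satisfies $|\rho\chi'(\rho)|\le\zeta$. It exists because $\int_0^\zeta d\rho/\rho=\infty$. With $s=s(x)$ and $y=x-\xi(s)$, define
\[
f_k(x)=F(x)+\chi(\|y\|)\,B_k(s)\,y .
\]
The added term has compact support in $\R^n\setminus\{0\}$. Since $Dy=I-v(s)Ds$, we have $B_k(s)Dy=B_k(s)$. The terms obtained by differentiating $B_k(s)$ and $\chi(\|y\|)$ are $O(\zeta)$, and they vanish when $y=0$. On the support of the added term we thus have
\[
Df_k(x)=(1-\chi\theta_k)\,DF(\xi(s))+\chi\theta_k\,A(s)+O(\zeta).
\]
By convexity, $\mu_k(Df_k)\le\alpha_k-\delta+O(\zeta)$ there. So $\mathcal H_1$ holds for small $\zeta$. Finally, $f_k(\xi)=\dot\xi$ and $Df_k(\xi)=DF(\xi)+B_k$. Thus $\xi$ solves \eqref{sys} and has the required variational equation.
\end{proof}

By placing copies of this construction at different scales, we obtain one system that is extremal for all signals at once.

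\begin{theorem}\label{thm:exact}
For any norms $|\cdot|_1,\dots,|\cdot|_K$ and any $\alpha_1,\dots,\alpha_K$, there are $C^\infty$ modes satisfying $\mathcal H_1$ and vanishing at the origin such that
\begin{equation}\label{equal}
\sup_{|x-y|_{r(0)}=\rho}|\phi_t(x)-\phi_t(y)|_{r(t-)}=\rho\,e^{S(t)}
\end{equation}
for every staircase signal, every $t>0$ and every $\rho>0$.
\end{theorem}

\begin{proof}
Choose $\Lambda_0>0$ so that $\mu_k(-\Lambda I+E)\le\alpha_k$ for all $k$ whenever $\Lambda\ge\Lambda_0$ and $\|E\|\le1$.

A signal on a finite interval $[0,T]$ consists of a word $(k_1,\dots,k_L)$ and a vector of durations in $(0,\infty)^L$. Fix these data and an integer $m\ge2$. Proposition \ref{prop:real}, with $\Lambda\ge\Lambda_0$, gives modes, a point $x_0$ and a vector $u$ with $|u|_{k_1}=1$ such that
\begin{equation}\label{near}
|D\phi_T(x_0)u|_{k_L}>(1-1/m)\,e^{S(T)} .
\end{equation}
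Choose an open annulus $0<\rho_-<\|x\|<\rho_+$ containing both the trajectory of $x_0$ and the compact set outside which the modes equal $-\Lambda x$. Call these objects a \emph{block}. For nearby durations, the trajectory stays in the annulus and \eqref{near} persists. Since $(0,\infty)^L$ has a countable base, countably many blocks cover all words, all durations and all $m$.

List the blocks so that each appears infinitely often. The dilation $f_k\mapsto Rf_k(\cdot/R)$ preserves $\mathcal H_1$. Dilate the listed blocks so that their annuli are disjoint and go to infinity. In the remaining regions, let all modes equal $-\Lambda(\|x\|)x$. Here $\Lambda(\cdot)\ge\Lambda_0$ is smooth, is constant near zero, agrees near each annulus with the constant of that block, and satisfies $|\rho\Lambda'(\rho)|\le1$. This is possible if consecutive annuli are far enough apart. The resulting modes are smooth and satisfy $\mathcal H_1$.

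Given a signal, $t$ and $m$, take a block that covers these data. In its copy dilated by $R$, start from $x=Rx_0$ and $y=x+\rho u$. As $R\to\infty$ along the copies, $\phi_t(y)-\phi_t(x)$ tends to $\rho$ times the vector in \eqref{near}. Letting $m\to\infty$ gives the lower bound in \eqref{equal}. The upper bound is \eqref{est}.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix the norms, the numbers $\alpha_k$ and a staircase signal. All systems satisfying $\mathcal H_1$ are $\delta$AS if and only if $S(t)\to-\infty$. They are all $\delta$EAS if and only if $\limsup_{t\to\infty}S(t)/t<0$.
\end{corollary}

\begin{proof}
Sufficiency follows from \eqref{est}. For the modes of Theorem \ref{thm:exact}, any bound $b$ must satisfy $e^{S(t)}\le Cb(C,t)$, where $C$ depends only on the norms. This gives necessity.
\end{proof}

The second condition is the staircase criterion of \citet{LB}. Hence no test on $\R^n$ that uses only the norms, the measure bounds and the signal can improve on it.

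\begin{remark}
The Jacobians in Theorem \ref{thm:exact} need not be bounded, and the supremum is approached far from the origin. So Corollary \ref{cor:iff} does not by itself give two solutions that fail to converge. For cyclic signals with $\Gamma>0$, such solutions are given by the next theorem if $n\ge3$, and by Theorem \ref{thm:plane} if $n=2$.
\end{remark}

\begin{theorem}\label{thm:periodic}
Suppose that $\mathcal H_2$ holds, $\Gamma>0$ and $n\ge3$. Then there are $C^\infty$ modes satisfying $\mathcal H_1$, with bounded Jacobians, for which \eqref{sys} has at least two solutions with the period of the signal. They lie in a ball that is forward invariant for every mode. One of them can be given a Floquet multiplier arbitrarily close to $e^\Gamma$.
\end{theorem}

\begin{proof}
For each $k$, let $(u^k,j^k)\in\mathcal P_k$ be a pair given by Lemma \ref{lem:pairs}(ii) for the switch from $k$ to $k+1$. Apply Proposition \ref{prop:real} to mode $k$ alone, on an interval of length $\Delta_k$, with a path from $(u^{k-1}/\beta_{k-1,k},\,\beta_{k-1,k}j^{k-1})$ to $(u^k,j^k)$. This gives a hyperplane $H_k$ and the matrix
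\[
\Psi_k=e^{\alpha_k\Delta_k}\beta_{k-1,k}\,u^k(j^{k-1})^\top .
\]
Consider the vector space of tuples $d_k\in H_k$ with $\sum_kd_k=0$. Since $n\ge3$, any two of the hyperplanes share a nonzero vector. So no component $d_k$ vanishes identically on this space, and some tuple has all components nonzero. Use these displacements, and translate the modes so that the $K$ arcs join into a closed curve.

The period map $P$ now has a fixed point at which $DP$ is arbitrarily close to $\Psi_K\cdots\Psi_1$. This matrix has rank one and trace $e^\Gamma>1$. Hence $\det(I-DP)<0$, and the fixed point has index $-1$.

Each mode is a negative multiple of $x$ plus a bounded term. Thus all large Euclidean balls centred at the origin are forward invariant, and $P(x)=\lambda x+O(1)$ with $0<\lambda<1$. The degree of $I-P$ on a large ball is therefore $1$, so $P$ has another fixed point.
\end{proof}

\section{Dwell times for modes with a common equilibrium}

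Now suppose that $f_k(0)=0$ for all $k$, and ask whether the solutions converge to the origin. To attain the estimate, a mode must turn a whole segment $[0,x]$ without losing length. We first show that this is possible under the following hypothesis on the norms.
\begin{itemize}
\item[$\mathcal H_3$:] There are maximizers $u^k$ of $|x|_{k+1}/|x|_k$ such that, for each $k$, the vectors $u^{k-1}$ and $u^k$ lie in a two-dimensional subspace that is the range of a projection of norm one in $|\cdot|_k$.
\end{itemize}
It holds for all norms if $n=2$. In any dimension it holds for quadratic norms. It also holds for weighted $L_p$-norms with a common $p$, where the $u^k$ can be taken to be coordinate vectors. The proof uses nonexpansive retractions onto half-planes, which are known to exist in every normed plane \citep{Kar}.

\begin{theorem}\label{thm:plane}
Suppose that $\mathcal H_2$ and $\mathcal H_3$ hold, and let $0<\eps<\Gamma$. Then there are $C^\infty$ modes satisfying $\mathcal H_1$, with bounded Jacobians and vanishing at the origin, and a nonzero solution whose norm $|\cdot|_1$ is multiplied by at least $e^{\Gamma-\eps}$ in each period.
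\end{theorem}

\begin{proof}
Fix $k$, and work in the norm $|\cdot|_k$. Let $E$ and $Q$ be the plane and the projection from $\mathcal H_3$. Let $v^-$ and $v^+$ be the normalizations of $u^{k-1}$ and $u^k$.

Suppose first that $v^-\ne v^+$. Choose distinct points $v^-=v_0,v_1,\dots,v_N=v^+$ in order along an arc of the unit circle of $E$ of angle at most $\pi$. Let $j_i$ be a supporting functional of this circle at $v_i$, with $j_i^\top v_i=1$. Then
\[
0\le1-j_i^\top v_{i-1}\le(j_i-j_{i-1})^\top(v_i-v_{i-1}).
\]
The $j_i$ move monotonically along the dual unit circle, which has finite length. So $\prod_{i=1}^N j_i^\top v_{i-1}\to1$ as the mesh tends to zero. Fix a fine mesh.

For $i\ge1$, the line $\R v_i$ divides $E$ into two half-planes. Let $\Pi_i$ equal $v_ij_i^\top$ on the one that contains $v_{i-1}$, and the identity on the other. This map is continuous and nonexpansive, and it fixes the convex cone generated by $v_i,\dots,v_N$. Put
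\[
g_k(x)=\sum_{i=1}^N\Lambda^{N+1-i}\bigl(\Pi_i(Qx)-x\bigr).
\]
This field is Lipschitz and positively homogeneous, with $\mu_k(Dg_k)\le0$ almost everywhere. Its flow is nonexpansive.

Let $x_0$ be a unit vector in a narrow closed cone $\mathcal C_k\subset\R^n$ around $v^-$. Put $x_i=v_ij_i^\top Qx_{i-1}$. The curve
\[
t\mapsto x_i+\exp(-\Lambda^{N+1-i}t)\,(x_{i-1}-x_i)
\]
is a solution for the $i$th term of $g_k$ alone. Along it, the earlier terms vanish and the later terms are $O(\Lambda^{N-i})$. Since the flow is nonexpansive, it carries $x_{i-1}$ to within $O(\Lambda^{-1/2})$ of $x_i$ in time $\Lambda^{i-N-1/2}$. Also $g_k(x_N)=0$. Hence the image of $x_0$ at time $\Delta_k$ tends to $x_N$ as $\Lambda\to\infty$, uniformly in $x_0$. This limit is a positive multiple of $v^+$, and its norm is close to one if the mesh is fine and the cone is narrow. If $v^-=v^+$, the same conclusion holds for $g_k(x)=\Lambda(v^+j^\top x-x)$ with $(v^+,j)\in\mathcal P_k$.

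By homogeneity, adding $\alpha_kx$ to $g_k$ multiplies its flow by $e^{\alpha_kt}$. Fix all the cones, and then take $\Lambda$ large. The time-$\Delta_k$ map of $\alpha_kx+g_k(x)$ sends the unit vectors of $\mathcal C_k$ into the interior of $\mathcal C_{k+1}$. Over one period, the norm $|\cdot|_1$ grows on $\mathcal C_1$ by a factor of at least $e^{\Gamma-\eps/2}$.

Finally, mollify each field and subtract its value at the origin. The new modes are smooth and satisfy $\mathcal H_1$. They differ from the old ones by bounded terms, and so do their time-$\Delta_k$ maps. For large $x$, the cone inclusions persist and the factor is at least $e^{\Gamma-\eps}>1$. Any solution that starts far enough out in $\mathcal C_1$ has the required growth.
\end{proof}

\medskip
\noindent{\bf Critical dwell times.}
For the rest of the paper, let $K=2$ and $\alpha_1=\alpha_2=-c<0$. The classical dwell time is
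\[
\tau^*=\frac{\log\beta}{2c},\qquad \beta=\beta_{12}\beta_{21}.
\]

\begin{definition}
Let $\tau_{\rm inc}$ be the infimum of the $\tau>0$ such that every system satisfying $\mathcal H_1$ is $\delta$AS under every signal with dwell times at least $\tau$. Define $\tau_{\rm eq}$ in the same way for modes that vanish at the origin, requiring only that all solutions tend to zero. Define $\tau_{\rm lin}$ in the same way for linear modes.
\end{definition}

By \eqref{est}, $\tau_{\rm lin}\le\tau_{\rm eq}\le\tau_{\rm inc}\le\tau^*$. A periodic signal with both dwell times less than $\tau^*$ has $\Gamma>0$. Corollary \ref{cor:iff} and Theorem \ref{thm:plane} therefore give the following.

\begin{corollary}\label{cor:dwell}
For every pair of norms, $\tau_{\rm inc}=\tau^*$. Under $\mathcal H_3$, and in particular for every pair of norms in the plane, also $\tau_{\rm eq}=\tau^*$.
\end{corollary}

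\noindent{\bf Generic norms in higher dimensions.}
Let $n\ge3$. We construct norms in which a prescribed vector $u\ne0$ cannot be turned about the origin without loss.

Let $V_0$ be a strictly convex norm that is $C^\infty$ away from the origin. Choose vectors $b_1,\dots,b_{2n}$, any $n$ of which are linearly independent, with $b_1,\dots,b_{n-1}$ orthogonal to $u$. Then $b_i^\top u\ne0$ for $i\ge n$. Choose distinct exponents $q_i\in(1,2)$. For $\eps>0$ put
\begin{equation}\label{V}
V(x)=V_0(x)+\eps\sum_{i=1}^{2n}\bigl(V_0(x)^{q_i}+|b_i^\top x|^{q_i}\bigr)^{1/q_i}.
\end{equation}
This is a strictly convex norm. We scale $u$ so that $V(u)=1$. Away from the origin, the gradient $J=\nabla V$ has the form
\begin{equation}\label{J}
J(x)=J_0(x)+\sum_{i=1}^{2n}\gamma_i(x)\,\mathrm{sgn}(b_i^\top x)\,|b_i^\top x|^{q_i-1}\,b_i ,
\end{equation}
where $J_0$ and $\gamma_i>0$ are continuously differentiable.

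A continuous field $g$ is \emph{dissipative} for a norm if $|x-y|\le|x-y-h(g(x)-g(y))|$ for all $x,y$ and all $h>0$. Examples are $C^1$ fields with $\mu(Dg)\le0$, and $T-I$ for a nonexpansive map $T$. For the norm $V$, dissipativity gives $J(x-y)^\top(g(x)-g(y))\le0$. In any norm, $I-g$ is injective and proper, hence onto by invariance of domain. Its inverse is nonexpansive.

It is known that fixed point sets of nonexpansive maps are severely restricted in non-Euclidean spaces of dimension at least three \citep{Br,Gr}, as are norm-one projections \citep{BG}. We need the following form of this phenomenon. Convergence of norms means uniform convergence on bounded sets.

\begin{lemma}\label{lem:rigid}
Let $g_m$ be dissipative for the $m$th term of a sequence of norms converging to $V$. Suppose that $g_m(y_m^i)\to0$ and $y_m^i\to y^i$ for $i=1,2,3$, where $y^1,y^2,y^3$ are not collinear. Then $g_m\to0$ uniformly on bounded sets.
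\end{lemma}

\begin{proof}
We first show that there is no two-dimensional subspace $E$ and no $w\ne0$ with
\begin{equation}\label{orth}
J(d)^\top w=0\quad\text{for all }d\in E\setminus\{0\}.
\end{equation}
At most $n-2$ of the $b_i$ are orthogonal to $E$, and at most $n-1$ are orthogonal to $w$. Among the remaining indices, take the one with the least $q_i$. Choose $d_0,d_1\in E\setminus\{0\}$ with $b_i^\top d_0=0$ and $b_i^\top d_1=1$. By \eqref{J}, as $t\to0+$,
\[
\bigl(J(d_0+td_1)-J(d_0)\bigr)^\top w=\gamma_i(d_0)(b_i^\top w)\,t^{q_i-1}+o(t^{q_i-1}).
\]
This excludes \eqref{orth}.

The maps $R_m=(I-g_m)^{-1}$ are uniformly Lipschitz and locally bounded. Let $R$ be a locally uniform limit of a subsequence. It is nonexpansive for $V$ and fixes $y^1,y^2,y^3$. By strict convexity, its fixed point set $Z$ is a closed convex set, of dimension at least two.

Suppose that $Z\ne\R^n$. Then $Z$ has a boundary point $z$ whose tangent cone contains a two-dimensional subspace $E$. Indeed, if $Z$ has empty interior, take a point of its relative interior. Otherwise take a boundary point nearest, in the Euclidean norm, to some interior point. The tangent cone there is a half-space, and $n\ge3$.

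Choose $z_l\to z$ with $z_l\notin Z$, such that $(Rz_l-z_l)/\|Rz_l-z_l\|$ converges to some $w$. For $y\in Z\setminus\{z\}$ we have $V(Rz_l-y)\le V(z_l-y)$, and so $J(z_l-y)^\top(Rz_l-z_l)\le0$. In the limit, $J(y-z)^\top w\ge0$. Thus $J(d)^\top w\ge0$ for all nonzero $d$ in the tangent cone. Since $J$ is odd, this gives \eqref{orth}, a contradiction.

Hence $R_m\to I$ locally uniformly. Let $x$ range over a bounded set. For large $m$, Brouwer's theorem applied to $y\mapsto x+y-R_my$ gives a point $y$ with $\|y-x\|\le1$ and $R_my=x$. Then $g_m(x)=R_my-y$, which tends to zero uniformly.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $a\le0$ and $\bar t>0$. Let $x:[0,\infty)\to\R^n$ be Lipschitz, with $x(0)=u$ and $V(x(t))=e^{at}$ on $[0,\bar t]$. Suppose that for every rational $h>0$ there is a map $\Phi_h:\R^n\to\R^n$, with Lipschitz constant at most $e^{ah}$ for $V$, such that $\Phi_h(0)=0$ and $\Phi_h(x(s))=x(s+h)$ for all $s\ge0$. Then $x(t)=e^{at}u$ on $[0,\bar t]$.
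\end{lemma}

\begin{proof}
By continuity, for all real $s,s',h\ge0$,
\begin{equation}\label{chord}
V\bigl(x(s+h)-x(s'+h)\bigr)\le e^{ah}\,V\bigl(x(s)-x(s')\bigr).
\end{equation}
So $\omega(h)=V(x(h)-u)$ is subadditive. As $h\to0+$, the quotient $\omega(h)/h$ therefore tends to its supremum $\sigma<\infty$. Also $V(\dot x(s))\le\sigma e^{as}$ wherever the derivative exists.

Fix a sequence of rational $h\to0$ along which $(x(h)-u)/h$ converges to some $v$. Then $V(v)=\sigma$ and $J(u)^\top v=a$. Put $w=v-au$, so that $J(u)^\top w=0$. If $w=0$, then $\sigma=|a|$. In that case $V(\dot x)\le|a|e^{as}$ and $J(x)^\top\dot x=ae^{as}$ almost everywhere on $[0,\bar t]$. Strict convexity gives $\dot x=ax$, as required. It remains to rule out $w\ne0$. In this case $v\notin\R u$.

\emph{Step 1: nearby velocities.} Let $s$ be a point of differentiability of $x$ with $x(s)\ne u$. Use \eqref{chord} with $s'=0$, and let $h\to0$ along the fixed sequence. This gives
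\[
\omega'(s)=J(x(s)-u)^\top\dot x(s)\le J(x(s)-u)^\top v\le\sigma .
\]
Since $\omega(s)/s\to\sigma$, there are such points $s_l\to0$ with $\omega'(s_l)\to\sigma$. Any limit point $d$ of $(x(s_l)-u)/s_l$ satisfies $V(d)=\sigma=J(d)^\top v$, so $d=v$. Any limit point $v'$ of $\dot x(s_l)$ then satisfies $V(v')\le\sigma=J(v)^\top v'$, so $v'=v$. Thus
\begin{equation}\label{vel}
(x(s_l)-u)/s_l\to v,\qquad \dot x(s_l)\to v .
\end{equation}

\emph{Step 2: rigidity near the segment.} The map $e^{-ah}\Phi_h$ is nonexpansive and fixes the origin. If $s+h\le\bar t$, it preserves the norm of $x(s)$. By strict convexity it is then linear on the segment $[0,x(s)]$. The same is true of the dissipative field $(e^{-ah}\Phi_h-I)/h$.

As $h\to0$ along the fixed sequence, this field tends to $w$ at $u$, and to $\dot x(s_l)-ax(s_l)$ at $x(s_l)$. For each $l$, choose $h$ so small that the resulting field $g_l$ satisfies
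\[
w_l:=g_l(u)=w+O(s_l),\qquad g_l(x(s_l))\to w .
\]
The fields $\tilde g_l(y)=g_l(u/2+s_ly)-w_l/2$ are dissipative. By linearity on the two segments, they tend to zero at the points $0$, $u$ and $(x(s_l)-u)/(2s_l)$. By \eqref{vel}, the last point tends to $v/2\notin\R u$. Lemma \ref{lem:rigid} shows that $\tilde g_l\to0$ everywhere.

\emph{Step 3: the singularity at $u$.} Fix $i<n$ and write $q=q_i$. Choose $y$ with $b_i^\top y=1$ that is orthogonal to the other vectors among $b_1,\dots,b_{n-1}$. By \eqref{J},
\begin{equation}\label{sing}
J(u+ty)=J(u)+\gamma_i(u)\,\mathrm{sgn}(t)|t|^{q-1}b_i+O(|t|).
\end{equation}
Let $\lambda,\lambda'\in(0,1/2]$. Put $J_+=J(u+s_ly/\lambda)$ and $J_-=J(u-s_ly/\lambda')$. Apply dissipativity of $g_l$ to the point $u/2+s_ly$, paired first with $(1/2-\lambda)u$ and then with $(1/2+\lambda')u$. We obtain
\[
J_+^\top\bigl(\lambda w_l+\tilde g_l(y)\bigr)\le0,\qquad
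J_-^\top\bigl(\lambda' w_l-\tilde g_l(y)\bigr)\le0 .
\]
Add these inequalities and divide by $s_l^{q-1}$. By \eqref{sing}, $J_+-J_-=O(s_l^{q-1})$, so the terms with $\tilde g_l(y)$ disappear in the limit. Also $J(u)^\top w_l=O(s_l)=o(s_l^{q-1})$. What remains is
\[
\bigl(\lambda^{2-q}-(\lambda')^{2-q}\bigr)\,\gamma_i(u)\,b_i^\top w\le0 .
\]
The first factor can have either sign, so $b_i^\top w=0$. As this holds for all $i<n$, we get $w\in\R u$. Since $J(u)^\top w=0$, it follows that $w=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $n\ge3$, $K=2$ and $\alpha_1=\alpha_2=-c<0$. On an open dense set of pairs of norms on $\R^n$,
\[
\tau_{\rm eq}<\tau_{\rm inc}=\tau^* .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a dense family.} Given any pair of norms, let $u$ maximize $|x|_1/|x|_2$. Take $V$ as in \eqref{V}, with $V_0$ close to $|\cdot|_1$ and $\eps$ small, and scale $u$ so that $V(u)=1$. Put
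\[
W(x)=\max\{|x|_2,\ |u|_2V(x)\}+\eps\,\mathrm{dist}(x,\R u).
\]
By the choice of $u$, the pair $(V,W)$ can be made arbitrarily close to the given pair. The ratio $V/W$ is maximal exactly on $\R u\setminus\{0\}$. In particular, $V$ and $W$ are not proportional. It suffices to show that $\tau_{\rm eq}<\tau^*$ on a neighbourhood of $(V,W)$.

\emph{Step 2: nearly extremal solutions.} Consider any pair with $\tau^*>0$. A solution of mode $1$, with $f_1(0)=0$, satisfies
\begin{equation}\label{three}
|x(\Delta)|_2\le\beta_{12}|x(\Delta)|_1\le\beta_{12}e^{-c\Delta}|x(0)|_1\le\beta e^{-c\Delta}|x(0)|_2 .
\end{equation}
Suppose that the resulting inequality can be improved by a factor $e^{-\eta}<1$, uniformly in $f_1$, $x(0)$ and $\Delta\le2\tau^*$. If all dwell times are at least $\tau$, an interval of mode $1$ followed by one of mode $2$ then multiplies $|x|_2$ by at most
\[
\max\{e^{2c(\tau^*-\tau)-\eta},\ e^{-c\tau}\}.
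\]
The second term covers the case $\Delta>2\tau^*$. The maximum is less than one for some $\tau<\tau^*$, so $\tau_{\rm eq}<\tau^*$.

Now suppose that a sequence of pairs with $\tau_{\rm eq}=\tau^*$ converges to $(V,W)$. For the $m$th pair, no such improvement is possible. So there are first modes $F_m$ with $F_m(0)=0$, bounded times $T_m$, and solutions $x_m:[0,\infty)\to\R^n$ of $\dot x=F_m(x)$, for which each inequality in \eqref{three} with $\Delta=T_m$ is asymptotically an equality. In the rest of the proof, $|\cdot|$ is the first norm of the $m$th pair.

After a dilation, $|x_m(0)|=1$. Pass to a subsequence, and reflect through the origin if necessary. The three inequalities give
\[
x_m(0)\to u,\qquad
\sup_{t\le T_m}\bigl|\,e^{ct}|x_m(t)|-1\bigr|\to0,\qquad
x_m(T_m)\to u' ,
\]
where $u'\ne0$ maximizes $W/V$. Hence $u'\notin\R u$.

\emph{Step 3: rescaling time.} Put $\Lambda_m=1+|F_m(x_m(0))|$ and $g_m=F_m/\Lambda_m$. The flow $\Phi^m_t$ of $g_m$ is nonexpansive, so speed does not increase along its solutions. The curves $t\mapsto\Phi_t^m(x_m(0))$ are therefore uniformly Lipschitz. Along a subsequence they converge locally uniformly to a curve $x(t)$, and the maps $\Phi^m_h$ converge locally uniformly for every rational $h>0$. We may also assume that $-c/\Lambda_m\to a\le0$ and $\Lambda_mT_m\to\bar t\in[0,\infty]$. Since $u'\ne u$, we have $\bar t>0$.

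If $\bar t<\infty$, Lemma \ref{lem:barrier} gives $u'=x(\bar t)\in\R u$, a contradiction.

If $\bar t=\infty$, then $\Lambda_m\to\infty$ and $a=0$. Lemma \ref{lem:barrier} gives $x(t)=u$ on $[0,1]$. Let $p_m$ be either $x_m(0)$ or $x_m(T_m)$. Since the flow is nonexpansive,
\[
\sup_{t\le1}|\Phi^m_t(p_m)-p_m|\le\eps_m:=\sup_{t\le1}|\Phi^m_t(x_m(0))-x_m(0)|\to0 .
\]
We pass from the flow to the resolvent by a standard comparison \citep[cf.][]{Bre}. Let $y_m=(I-g_m)^{-1}(p_m)$, so that $g_m(y_m)=y_m-p_m$. The function $z(t)=\Phi_t^m(p_m)-y_m$ satisfies
\[
\dot z=(A(t)-I)z+\bigl(\Phi^m_t(p_m)-p_m\bigr),
\]
where $A(t)$ is an average of Jacobians of $g_m$ and has nonpositive measure. Therefore
\[
|z(0)|-\eps_m\le|z(1)|\le e^{-1}|z(0)|+\eps_m ,
\]
and so $g_m(y_m)=y_m-p_m\to0$. Thus $g_m$ tends to zero at points converging to $u$ and at points converging to $u'$. It also vanishes at the origin. By Lemma \ref{lem:rigid}, $g_m\to0$ uniformly on bounded sets. This contradicts $|g_m(x_m(0))|=1-1/\Lambda_m\to1$.
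\end{proof}

\begin{remark}
Take a pair of norms from Theorem \ref{thm:generic}, and switch periodically with a dwell time in $(\tau_{\rm eq},\tau^*)$. If the modes share an equilibrium, all solutions converge to it. By Theorem \ref{thm:exact}, such a system may nevertheless fail to be $\delta$AS. By Theorem \ref{thm:periodic}, modes with different equilibria may produce two periodic solutions.
\end{remark}

\section{Linear modes and weighted $L_p$-norms}

Finally, we consider two weighted $L_p$-norms with the same $p$. Let $\|\cdot\|_p$ be the unweighted norm. After rescaling and permuting the coordinates, and multiplying one norm by a constant, we may assume that
\[
|x|_1=\|x\|_p,\qquad |x|_2=\|\mathrm{diag}(d_1,\dots,d_n)\,x\|_p,\qquad 1=d_1\le d_i\le d_2=\beta .
\]
By Corollary \ref{cor:dwell}, $\tau_{\rm eq}=\tau^*$ for every $p$. We show that, for most $p$, only nonlinear modes need this much time.

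We use two classical facts for $1<p<\infty$, $p\ne2$. The range of a norm-one projection in $\ell_p^n$ is isometric to some $\ell_p^m$ \citep{An}. The linear isometries of $\ell_p^m$ are the signed permutations \citep{La}. So such a range has only finitely many linear isometries. For related results on the iterates of a single linear map, see \citet{LG}.

\begin{lemma}\label{lem:lp}
Let $1<p<\infty$ and $p\ne2$. Let $B_m$ be matrices with nonpositive measure for $\|\cdot\|_p$. If $\|y_m\|_p=1$ and $\|e^{B_m}y_m\|_p\to1$, then $e^{B_m}y_m-y_m\to0$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $y_m\to y$ and $e^{tB_m}\to T_t$ for every rational $t>0$. We must show that $T_1y=y$. The $T_t$ have norm at most one, and $T_{s+t}=T_sT_t$. Any two of them are powers of a third, with exponents at least $n$. So they all have the same range $E$ and the same kernel, and these subspaces are complementary. Let $P$ be the corresponding projection onto $E$.

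As $t\to0$, $|\det(T_t|_E)|=|\det(T_1|_E)|^t\to1$. Every limit point of $T_t$ is therefore of the form $UP$, where $U$ is an isometry of $E$. Hence $P$ has norm one, and the isometry group of $E$ has a finite order $N$. It follows that $T_t=(T_{t/N})^N\to P$ as $t\to0$. Thus $T_t|_E$ extends to a continuous semigroup $e^{tB}$ on $E$.

By strict convexity, a norm-one projection fixes every vector whose norm it preserves. So $y\in E$, and $x(t)=e^{tB}y$ has norm one on $[0,1]$. The coordinates $x_i$ are entire functions of $t$; discard those that vanish identically. On some subinterval they have constant signs, and $\sum_i(\pm x_i(t))^p=1$. Continue this identity analytically along paths that avoid the zeros of the $x_i$. The triangle inequality and continuity give $\sum_i|x_i(t)|^p\ge1$ for all $t\ge0$. Hence $\|x(t)\|_p=1$ for all $t\ge0$.

The limit points of $e^{tB}P$ as $t\to\infty$ form a compact semigroup. It contains an idempotent $P'=\lim e^{t_lB}P$, with $t_l\to\infty$. This is a norm-one projection with $\|P'y\|_p=1$, so $y$ lies in its range. That range is invariant under $e^{tB}$, and $e^{t_lB}\to I$ on it. Thus every $e^{tB}$ acts on it as an isometry. There are only finitely many isometries, so by continuity $e^{tB}y=y$.
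\end{proof}

\begin{theorem}\label{thm:linear}
Let $\alpha_1=\alpha_2=-c<0$. For two non-proportional weighted $L_p$-norms on $\R^n$, we have $\tau_{\rm lin}=\tau^*$ if and only if $p\in\{1,2,\infty\}$. For every other fixed $p$ and fixed $n$, $\tau_{\rm lin}/\tau^*\to0$ as $\beta\to1$.
\end{theorem}

\begin{proof}
Write the modes as $(-cI+B_k)x$ with $\mu_k(B_k)\le0$. Let $e_1,e_2$ be the first two coordinate vectors. For $p=2$, quarter turns in the two norms send $e_1$ to $e_2$ and $e_2$ to $\beta e_1$. For $p=1$ and $p=\infty$, take $B_k=\Lambda(M_k-I)$ with $\Lambda$ large and
\begin{align*}
p=1:&\quad M_1=e_2(e_1+e_2)^\top,\quad M_2=e_1(e_1+\beta e_2)^\top,\\
p=\infty:&\quad M_1=(e_1+e_2)e_1^\top,\quad M_2=(\beta e_1+e_2)e_2^\top .
\end{align*}
Each $M_k$ is a rank-one projection of norm one in $|\cdot|_k$, and $M_2M_1$ has trace $\beta$. In all three cases, periodic switching with dwell time $\tau$ gives a multiplier equal or arbitrarily close to $\beta e^{-2c\tau}$. Hence $\tau_{\rm lin}=\tau^*$.

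Now let $p\notin\{1,2,\infty\}$. Put $\pi_i(x)=|x_i|^p/\|x\|_p^p$ and
\[
\psi(x)=\log\frac{|x|_2}{|x|_1}=\frac1p\log\sum_i\pi_i(x)d_i^p .
\]
Then $0\le\psi\le\log\beta$, and $|\psi(z)-\psi(y)|\le p^{-1}(\beta^p-1)\|\pi(z)-\pi(y)\|_1$.

Let $\theta>0$. By Lemma \ref{lem:lp}, there is $\eta>0$, depending only on $\theta$, $p$ and $n$, with the following property. If $\|y\|_p=1$ and $z=e^By$ with $\mu_1(B)\le0$, then $\|z\|_p\le e^{-\eta}$ or $\|\pi(z)-\pi(y)\|_1\le\theta$. Consequently
\[
\log\frac{|z|_2}{|y|_2}=\log\|z\|_p+\psi(z)-\psi(y)
\le\max\Bigl\{\log\beta-\eta,\ \frac{\theta(\beta^p-1)}{p}\Bigr\}.
\]
Apply this bound to every interval of mode $1$, measuring the solution in $|\cdot|_2$ throughout. It shows that $2c\tau_{\rm lin}$ is at most the right-hand side. For fixed $\beta>1$ and small $\theta$, this is less than $\log\beta=2c\tau^*$. For fixed $\theta$, it gives $\limsup_{\beta\to1}\tau_{\rm lin}/\tau^*\le\theta$. As $\theta$ is arbitrary, the ratio tends to zero.
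\end{proof}

For example, take the norms $(x_1^4+x_2^4)^{1/4}$ and $(x_1^4+\beta^4x_2^4)^{1/4}$, with $\beta>1$ close enough to one. Every pair of linear modes satisfying $\mathcal H_1$ is stable for dwell times of at least $0.01\,\tau^*$. Yet some smooth pair with a common equilibrium has an unbounded solution at dwell time $0.99\,\tau^*$.

\section{Conclusions}

We have studied when time-invariant modes attain the transaction coefficients between given norms. For incremental stability on $\R^n$ under staircase switching among finitely many modes, they always do, so the multiple-norm criterion cannot be improved from its own data. For two modes with a common rate and a common equilibrium, the classical dwell time is exact in the plane and generically too long in higher dimensions. In weighted $L_p$-norms, linear modes need it only for $p=1,2,\infty$.

The strict inequalities were obtained by compactness, and the values of $\tau_{\rm eq}$ and $\tau_{\rm lin}$ in those cases remain unknown. It also remains open whether Theorem \ref{thm:periodic} extends to periodic signals that visit a mode several times in each period.

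\begin{thebibliography}{99}

\bibitem[Aharonov and Vardi(1980)]{AV}
Aharonov, Y., \& Vardi, M. (1980). Meaning of an individual ``Feynman path''. \emph{Physical Review D}, 21, 2235--2240.

\bibitem[Ando(1966)]{An}
Ando, T. (1966). Contractive projections in $L_p$ spaces. \emph{Pacific Journal of Mathematics}, 17, 391--405.

\bibitem[Bosznay and Garay(1986)]{BG}
Bosznay, \'A. P., \& Garay, B. M. (1986). On norms of projections. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 50, 87--92.

\bibitem[Brezis(1975)]{Bre}
Brezis, H. (1975). New results concerning monotone operators and nonlinear semigroups. \emph{RIMS K\^oky\^uroku}, 258, 2--27.

\bibitem[Bruck(1974)]{Br}
Bruck, R. E. (1974). A characterization of Hilbert space. \emph{Proceedings of the American Mathematical Society}, 43, 173--175.

\bibitem[Della Rossa and Tanwani(2024)]{DT}
Della Rossa, M., \& Tanwani, A. (2024). Converse Lyapunov results for stability of switched systems with average dwell-time. arXiv:2405.03560.

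\bibitem[di Bernardo et al.(2014)]{BLR}
di Bernardo, M., Liuzza, D., \& Russo, G. (2014). Contraction analysis for a class of nondifferentiable systems with applications to stability and network synchronization. \emph{SIAM Journal on Control and Optimization}, 52, 3203--3227.

\bibitem[Franks(1971)]{Fr}
Franks, J. (1971). Necessary conditions for stability of diffeomorphisms. \emph{Transactions of the American Mathematical Society}, 158, 301--308.

\bibitem[Gruber(1975)]{Gr}
Gruber, P. M. (1975). Fixpunktmengen von Kontraktionen in endlichdimensionalen normierten R\"aumen. \emph{Geometriae Dedicata}, 4, 179--198.

\bibitem[Hafstein and Tanwani(2023)]{HT}
Hafstein, S., \& Tanwani, A. (2023). Linear programming based lower bounds on average dwell-time via multiple Lyapunov functions. arXiv:2303.17858.

\bibitem[Hespanha and Morse(1999)]{HM}
Hespanha, J. P., \& Morse, A. S. (1999). Stability of switched systems with average dwell-time. In \emph{Proceedings of the 38th IEEE Conference on Decision and Control} (pp. 2655--2660).

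\bibitem[Karlovitz(1972)]{Kar}
Karlovitz, L. A. (1972). The construction and application of contractive retractions in 2-dimensional normed linear spaces. \emph{Indiana University Mathematics Journal}, 22, 473--481.

\bibitem[Kato(1950)]{Ka}
Kato, T. (1950). On the adiabatic theorem of quantum mechanics. \emph{Journal of the Physical Society of Japan}, 5, 435--439.

\bibitem[Lamperti(1958)]{La}
Lamperti, J. (1958). On the isometries of certain function-spaces. \emph{Pacific Journal of Mathematics}, 8, 459--466.

\bibitem[Lemmens and van Gaans(2003)]{LG}
Lemmens, B., \& van Gaans, O. (2003). Iteration of linear $p$-norm nonexpansive maps. \emph{Linear Algebra and its Applications}, 371, 265--276.

\bibitem[Lohmiller and Slotine(1998)]{LS}
Lohmiller, W., \& Slotine, J.-J. E. (1998). On contraction analysis for non-linear systems. \emph{Automatica}, 34, 683--696.

\bibitem[Lu and di Bernardo(2015)]{LB}
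Lu, W., \& di Bernardo, M. (2015). Contraction and incremental stability of switched Carath\'eodory systems using multiple norms. arXiv:1502.06098.

\bibitem[Morse(1996)]{Mo}
Morse, A. S. (1996). Supervisory control of families of linear set-point controllers. Part 1: Exact matching. \emph{IEEE Transactions on Automatic Control}, 41, 1413--1431.

\bibitem[Philippe et al.(2015)]{PEDJ}
Philippe, M., Essick, R., Dullerud, G., \& Jungers, R. M. (2015). Stability of discrete-time switching systems with constrained switching sequences. arXiv:1503.06984.

\bibitem[Russo et al.(2010)]{RBS}
Russo, G., di Bernardo, M., \& Sontag, E. D. (2010). Global entrainment of transcriptional systems to periodic inputs. \emph{PLoS Computational Biology}, 6, e1000739.

\bibitem[Wirth(2005)]{Wi}
Wirth, F. (2005). A converse Lyapunov theorem for linear parameter-varying and linear switching systems. \emph{SIAM Journal on Control and Optimization}, 44, 210--239.

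\end{thebibliography}

\end{document}
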